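\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{\bf Sharp relative error bounds of moment-sum-of-squares hierarchies for volume approximation in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moment-sum-of-squares hierarchy produces upper bounds $v_d^\star$, indexed by a degree $d$, on the volume of a compact basic semialgebraic set $K\subset\R^n$. In high dimension $K$ typically fills an exponentially small part of its bounding set, so we estimate the ratio $v_d^\star/\vol K$. For every $K$ with non-empty interior, described by any number of constraints of bounded degree, we show that $\log(v_d^\star/\vol K)=O(n^2/(\rho d))$, where $\rho>0$ measures the growth of neighborhoods of $K$. For polytopes and other sets with sum-of-squares-concave constraints, the bound improves to $O(n/(\rho d)+n^3/(\rho d)^2)$ with $\rho$ the inradius. Both bounds are optimal in the worst case, jointly in $n$, $\rho$ and $d$.
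\end{abstract}

\section{Introduction}

The moment-sum-of-squares hierarchy turns problems on measures with polynomial data into sequences of semidefinite programs \cite{l10}. Its application to volume computation is due to \cite{hls09}, and its first quantitative analysis to Korda and Henrion \cite{kh}. This note determines how the relative error of that method depends on the degree and on the dimension.

We begin with the setting. Let $|\cdot|$ be the Euclidean norm on $\R^n$, $B(c,R)$ the closed ball with center $c$ and radius $R$, and $B_n:=B(0,1)$. The data are two basic semialgebraic sets $K\subset X\subset B_n$,
\[
K:=\{x: g_i(x)\ge0,\ i=1,\dots,n_K\},\qquad X:=\{x: g^X_i(x)\ge0,\ i=1,\dots,n_X\},
\]
where both lists of polynomials contain $1-|x|^2$ and no $g_i$ is identically zero. Throughout, $k\ge2$ is an even integer with $\deg g_i\le k$ for all $i$, and the following is in force.

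\begin{assumption}\label{as:int}
The set $K$ has non-empty interior.
\end{assumption}

With $g_0:=1$ and $\Sigma[x]$ the cone of sums of squares of polynomials, put
\[
Q_d(K):=\Big\{\sum_{i=0}^{n_K}g_i\sigma_i:\ \sigma_i\in\Sigma[x],\ \deg(g_i\sigma_i)\le 2\lfloor d/2\rfloor\Big\},
\]
and define $Q_d(X)$ in the same way. The hierarchy is
\begin{equation}\label{opt}
v_d^\star:=\inf\Big\{\int_X p\ :\ p-1\in Q_d(K),\ \ p\in Q_d(X)\Big\}.
\end{equation}
A feasible $p$ dominates the indicator function $I_K$ on $X$, and $v_d^\star$ decreases to $\vol K$ \cite{hls09}.

The main theorem of \cite{kh} gives an absolute error $\varepsilon$ at a degree doubly exponential in $1/\varepsilon$, that is, the rate $O(1/\log\log d)$. It assumes that the best polynomial majorants of $I_K$ stay bounded. The rate was improved in \cite{stl} to $O(d^{-1/(6nL)})$, where $L\ge1$ is a \L ojasiewicz exponent. Both papers rely on an effective Putinar Positivstellensatz. An optimal one, with constants depending on the polynomial and on the constraints, is announced in \cite{opt26}. For the sublevel set of one quasi-homogeneous polynomial, \cite{hl26} obtains $O(1/d)$ and exponential rates from a Stokes identity, which is not part of (\ref{opt}). For the Gaussian measure and without certificates, there are dimension-free majorants with small absolute error for one constraint \cite{ptf}, and majorants with small relative error for a halfspace \cite{dikl}.

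A ball of radius $1/2$ already occupies only a fraction $2^{-n}$ of $B_n$, so an absolute error says little when $n$ is large. We ask instead for the degree at which $v_d^\star\le(1+\varepsilon)\vol K$. We show that it is enough to take
\[
d\ \ge\ 450\,\frac{k\,n^2}{\rho\,\varepsilon},
\]
where $\rho>0$ is a growth radius of $K$, defined below. For a large class of convex sets with inradius $\rho_0$, a degree of order $k+(n/\varepsilon+n^{3/2}/\sqrt\varepsilon)/\rho_0$ is enough. The number of constraints does not enter these bounds, and their dependence on the dimension, the radius and the accuracy cannot be improved.

\section{Convergence rate}

We first collect some classical tools. By the Markov--Luk\'acs theorem \cite[\S1.21]{sz}, a univariate polynomial of degree at most $2l$ that is nonnegative on $[0,1]$ equals $\sigma_0+w(1-w)\sigma_1$. If it is nonnegative on $[0,\infty)$, it equals $\sigma_0+w\sigma_1$. In both cases $\sigma_0,\sigma_1\in\Sigma[w]$ and each term has degree at most $2l$.

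For odd $N$, the function $f_N(w):=\sin(N\arcsin w)/(Nw)$ is an even polynomial of degree $N-1$ with $f_N(0)=1$, and
\begin{equation}\label{eq:needle}
|f_N(w)|\le\min\Big\{1,\frac1{N|w|}\Big\}\ \text{ for } |w|\le1,\qquad f_N(w)\ge\frac2\pi\ \text{ for } |w|\le\frac1N.
\end{equation}

\begin{theorem}[{Chebyshev--Markov--Stieltjes, \cite[Ch.~I]{freud}}]\label{thm:cms}
Let $\nu$ be a finite positive measure on $\R$ with compact infinite support, and let $P$ be a real polynomial with $P(0)=1$. There is a polynomial $\vartheta$ of degree at most $2\deg P+2$ such that $\vartheta\ge I_{[0,\infty)}$ on $\R$ and
\[
\int\vartheta\,d\nu\le\nu([0,\infty))+\int P^2d\nu .
\]
\end{theorem}

To obtain this form of the theorem, take a positive quadrature for $\nu$ with $l\in\{\deg P+1,\deg P+2\}$ nodes, one of them $0$, that is exact in degree $2l-2$. The integrals of the Markov--Stieltjes majorant and minorant of the step function differ by the weight of the node $0$, and this weight is at most $\int P^2d\nu$.

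\begin{theorem}[{Richter--Tchakaloff, \cite[Thm.~1.24]{schm}}]\label{thm:rt}
Given a finite positive measure and $J$ integrable functions, there is a positive measure with at most $J$ atoms for which these functions have the same integrals.
\end{theorem}

Next we introduce the parameter $\rho$. The \emph{certified distance} $\delta(z)$ of a point $z$ to $K$ is the supremum of the numbers $s>0$ for which some $g\in Q_k(K)$ satisfies
\begin{equation}\label{eq:delta}
|1+g(z+u)|\le\max\{|u|/s,\ (|u|/s)^k\}\qquad\text{for all }u\in\R^n.
\end{equation}
We set $\delta(z):=0$ if there is no such $s$. The function $\delta$ is semialgebraic, hence measurable. Since (\ref{eq:delta}) forces $g(z+u)<0$ for $|u|<s$, we have $\delta(z)\le\dist(z,K)$. Let
\[
K(s):=\{z\in 2B_n:\ \delta(z)\le s\}.
\]
A number $\rho\in(0,1]$ is called a \emph{growth radius} of $K$ if
\begin{equation}\label{eq:growth}
\vol K(s)\le(1+s/\rho)^n\vol K\qquad\text{for all }s>0.
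\end{equation}
Conditions of this kind, with the Euclidean distance, are used in non-convex sampling \cite{vw}.

Lower bounds on $\delta$ will come from the following test, in the spirit of Smale's point estimates \cite{smale}. Let $g\in Q_k(K)$ with $g(z)<0$, and let $\lambda>0$. Then
\begin{equation}\label{eq:test}
|\partial_v^lg(z)|\le\lambda^l|g(z)|\ \text{ for all } l\ge1,\ |v|=1\quad\Longrightarrow\quad\delta(z)\ge\frac1{2\lambda}.
\end{equation}
Indeed, after scaling so that $g(z)=-1$, Taylor's formula with $w=2\lambda|u|$ gives $|1+g(z+u)|\le\sum_{l=1}^k2^{-l}w^l\le\max\{w,w^k\}$.

\begin{lemma}\label{lem:rho}
\begin{enumerate}
\item[(a)] Every set $K$, with any description, has a growth radius.
\item[(b)] If all $g_i$ are concave and $B(c,\rho_0)\subset K$, then $\rho_0^2/(12k^2)$ is a growth radius.
\item[(c)] Let $K$ be star-shaped with respect to each point of $B(c,\rho_0)$. Suppose that $\kappa\ge1$ satisfies $\dist(z,K)\le\kappa\max_i\big(-g_i(z)/\max_{3B_n}|g_i|\big)$ for $z\in2B_n\setminus K$. Then $\rho_0/(2k\kappa)$ is a growth radius.
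\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $z\in K(s)\setminus K$ and let $g=g_i$ be negative at $z$. By (\ref{eq:test}) with $\lambda=1/(4s)$, there are $l\ge1$ and a unit vector $v$ with $|\partial_v^lg(z)|>\lambda^l|g(z)|$. As $\|v\|_1\le\sqrt n$, some partial derivative of order $l$ has modulus greater than $(\lambda/\sqrt n)^l|g(z)|$. Taking the $l$ derivatives one at a time, we find a derivative $f=\partial^\alpha g$ and an index $j$ with
\[
|\partial_jf(z)|>(\lambda/\sqrt n)\,|f(z)|.
\]
On the line through $z$ parallel to the $j$-th axis, $f$ is a nonzero polynomial with at most $k$ complex roots. By the partial fraction expansion of $f'/f$, the inequality places $z$ within distance $k\sqrt n/\lambda$ of one of them. So it holds on a set of length at most $8k^2\sqrt n\,s$ in each such line. There are finitely many pairs $(f,j)$, and Fubini's theorem gives $\vol K(s)\le\vol K+As$ with $A>0$ independent of $s$. Hence $\rho=\min\{1,n\vol K/A\}$ satisfies (\ref{eq:growth}).

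(b) Write $z\in K(s)\setminus K$ as $z=c+\tau(y-c)$ with $y\in\partial K$, so that $1<\tau\le3/\rho_0$. Some $g=g_i$ vanishes at $y$. It is concave, nonzero and nonnegative near $c$, hence $g(c)>0$ and $g(z)<0$. Scale it so that $g(z)=-1$.

Put $\rho':=(1-1/\tau)\rho_0$ and let $C$ be the convex hull of $z$ and $B(y,\rho')$. This set lies in the convex hull of $z$ and $B(c,\rho_0)$, so $g\ge-1$ on $C$. The tangent function $\ell(x):=\nabla g(y)\cdot(x-y)$ dominates $g$. Thus $\ell\ge-1$ on $B(y,\rho')$, and by symmetry $\ell\le1$ there. Also $\ell(z)<0$ because $\ell(c)>0=\ell(y)$. It follows that $g\le\ell\le1$ on $C$.

We now use Wilhelmsen's inequality \cite{wil}: on a convex body of minimal width $w$, a polynomial $f$ of degree at most $k$ satisfies $\max|\nabla f|\le(4k^2/w)\max|f|$. Iterating it on $C$ gives $|\partial_v^lg(z)|\le(2k^2/\rho')^l$, and (\ref{eq:test}) yields $s\ge\rho'/(4k^2)$. Therefore $\tau-1=\tau\rho'/\rho_0\le12k^2s/\rho_0^2$. So $K(s)$ lies in a homothetic copy of $K$ with ratio $1+12k^2s/\rho_0^2$.

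(c) Let $g=g_i/\max_{3B_n}|g_i|$ attain the maximum at $z\in2B_n\setminus K$. By V.~A.~Markov's coefficient estimate \cite{riv}, a polynomial $f$ of degree at most $k$ with $|f|\le1$ on $[-1,1]$ satisfies $|f^{(l)}(0)|\le k^l$. So (\ref{eq:test}) applies with $\lambda=k/|g(z)|$, and $\delta(z)\ge\dist(z,K)/(2k\kappa)$. It remains to note that star-shapedness gives $K+sB_n\subset c+(1+s/\rho_0)(K-c)$ for all $s>0$.
\end{proof}

For even $j$ let
\[
\mathcal M_j:=\{\theta\in\Sigma[x]:\ \theta-1\in Q_j(K)\}.
\]
The next lemma shows that it is enough to find, for each point $z$ separately, an element of $\mathcal M_j$ that is small near $z$. The pieces are assembled with a squared polynomial kernel, a device familiar from polynomial optimization \cite{ff,slot}.

\begin{lemma}\label{lem:glue}
Let $q\ge n$ be an integer, let $M\ge19$ be odd and put $t:=9/M$. There is an orthogonally invariant random vector $U\in\R^n$ with $\E|U|^{2q}\le t^{2q}$ such that, for all even $j$ and all $d\ge j+4q(M-1)$,
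\[
v_d^\star\le(1+2t^2)\int_{2B_n}\omega(z)\,dz,\qquad\text{where}\quad\omega(z):=\inf_{\theta\in\mathcal M_j}\E\big[(\theta I_{B_n})(z+U)\big].
\]
\end{lemma}

\begin{proof}
The polynomial $F(u):=f_M(|u|/3)^{4q}$ is a square of degree $4q(M-1)$. Let $U$ have density proportional to $F$ on $3B_n$. By (\ref{eq:needle}), the variable $W:=M|U|/3$ satisfies
\[
\E W^{2q}\le\frac{\int_0^\infty w^{2q+n-1}\min\{1,w^{-4q}\}\,dw}{(2/\pi)^{4q}\int_0^1w^{n-1}dw}
=\Big(\frac\pi2\Big)^{4q}\Big(\frac n{2q+n}+\frac n{2q-n}\Big)\le3^{2q}.
\]
This is the moment bound. In particular $\PP(|U|\le1)\ge1-t^2\ge1/(1+2t^2)$.

Take $\theta_1,\dots,\theta_J\in\mathcal M_j$ and a measurable partition $A_1,\dots,A_J$ of $2B_n$, and set
\[
S_l(x):=\frac{\int_{A_l}F(x-z)\,dz}{\int_{B_n}F},\qquad S:=\sum_lS_l,\qquad p:=\sum_lS_l\theta_l .
\]
Integrating Gram matrices shows that each $S_l$ is a sum of squares. So $p$ is a sum of squares of degree at most $d$, and $p\in Q_d(X)$. The polynomial $S$ is orthogonally invariant, hence a polynomial in $w=|x|^2$ of degree at most $2q(M-1)$. It is at least $1$ on $B_n$, since $x+B_n\subset2B_n$ there. By the Markov--Luk\'acs theorem,
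\[
S-1=\sigma_0(|x|^2)+(1-|x|^2)\,|x|^2\sigma_1(|x|^2)\in Q_d(K).
\]
Therefore $p-1=(S-1)+\sum_lS_l(\theta_l-1)\in Q_d(K)$, and $p$ is feasible in (\ref{opt}). As $|x-z|\le3$ for $x\in B_n$ and $z\in2B_n$, we obtain
\[
v_d^\star\le\int_{B_n}p=\frac1{\PP(|U|\le1)}\sum_l\int_{A_l}\E\big[(\theta_lI_{B_n})(z+U)\big]\,dz .
\]
Now let $\theta_1=1,\theta_2,\dots$ be dense in $\mathcal M_j$, and assign each $z$ to the first index $l\le J$ that minimizes the integrand. Dominated convergence as $J\to\infty$ completes the proof.
\end{proof}

We can now establish the main result.

\begin{theorem}\label{thm:main}
Let $\rho$ be a growth radius of $K$. For all $d\ge90kn$,
\[
\vol K\ \le\ v_d^\star\ \le\ \exp\Big(\frac{225\,k\,n^2}{\rho\,d}\Big)\vol K .
\]
In particular, for $\varepsilon\in(0,1]$ we have $v_d^\star-\vol K\le\varepsilon\vol K$ as soon as $d\ge450kn^2/(\rho\varepsilon)$.
\end{theorem}

\begin{proof}
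Apply Lemma~\ref{lem:glue} with $q=kn$, $j=2kn$ and $M$ the largest odd integer not exceeding $d/(4kn)$. Then $M\ge d/(5kn)\ge18$ and $t\le45kn/d\le1/2$.

The choice $\theta=1$ gives $\omega\le1$. Suppose that $g$ satisfies (\ref{eq:delta}) at $z$ with $s>2t$. Then $\theta:=(1+g)^{2n}$ belongs to $\mathcal M_j$, because
\[
\theta-1=(2g+g^2)\sum_{l=0}^{n-1}(1+g)^{2l}.
\]
Hence
\[
\omega(z)\le\E(|U|/s)^{2n}+\E(|U|/s)^{2kn}\le2(t/s)^{2n}\le(2t/s)^{2n}.
\]
Let $Y\ge1$ be a random variable with $\PP(Y\ge y)=y^{-2n}$ for $y\ge1$, so that $\E Y^n=2$. We have shown that $\omega(z)\le\PP(\delta(z)\le2tY)$. By Fubini's theorem, (\ref{eq:growth}) and Minkowski's inequality,
\[
\int_{2B_n}\omega\le\E\vol K(2tY)\le\E(1+2tY/\rho)^n\vol K\le(1+4t/\rho)^n\vol K .
\]
Since $1+2t^2\le e^t$ and $\rho\le1$, we get $v_d^\star\le e^{5nt/\rho}\vol K$, which gives the first claim. The second follows from $e^{\varepsilon/2}\le1+\varepsilon$.
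\end{proof}

\begin{corollary}\label{cor}
For every $K$, $v_d^\star-\vol K=O(1/d)$. Relative error $\varepsilon\in(0,1]$ is reached at degree $O(k^3n^2/(\rho_0^2\varepsilon))$ in case (b) of Lemma~\ref{lem:rho}, and at degree $O(\kappa k^2n^2/(\rho_0\varepsilon))$ in case (c). The constants in the last two bounds are absolute.
\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:rho} and Theorem~\ref{thm:main}.
\end{proof}

For convex sets the effect of the displacement $U$ cancels to first order, and the dependence on $n$ improves. The next assumption is needed only for this improvement.

\begin{assumption}\label{as:conv}
The set $K$ is convex, and every affine function that is nonnegative on $K$ belongs to $Q_k(K)$.
\end{assumption}

For a polytope described by its facets this holds with $k=2$ by Farkas' lemma. More generally, it holds when the $g_i$ are sum-of-squares-concave, meaning that each $-\nabla^2g_i$ equals $G_i^\top G_i$ for a polynomial matrix $G_i$. Indeed, Assumption~\ref{as:int} then provides a Slater point, so the minimum $\ell^\star$ on $K$ of an affine function $\ell$ has Lagrange multipliers $\lambda_i\ge0$. The polynomial $\ell-\ell^\star-\sum_i\lambda_ig_i$ vanishes together with its gradient at a minimizer. It is a sum of squares by Taylor's formula with integral remainder, as shown by Helton and Nie \cite{hn}.

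\begin{theorem}\label{thm:conv}
Let Assumption~\ref{as:conv} hold and let $B(c,\rho_0)\subset K$. If $d\ge4k$ and $\eta:=400n/(\rho_0d)\le1$, then
\[
v_d^\star\le e^{\eta+n\eta^2}\vol K .
\]
In particular, for $\varepsilon\in(0,1]$ we have $v_d^\star-\vol K\le\varepsilon\vol K$ as soon as
\[
d\ \ge\ 4k+\frac{1600}{\rho_0}\Big(\frac n\varepsilon+\frac{n^{3/2}}{\sqrt\varepsilon}\Big).
\]
\end{theorem}

\begin{proof}
Put $\Lambda:=3/\rho_0$ and let $L$ be the smallest odd integer with $L\ge\Lambda$. Let $N$ and $M$ be the largest odd integers not exceeding $d/8$ and $d/(16n)$. From $d\ge400n/\rho_0$ and $\rho_0\le1$ we get
\[
L\le5/\rho_0,\qquad N\ge0.12\,d,\qquad M\ge d/(18n),\qquad j:=k+2N+2nL\le3d/4 .
\]
So Lemma~\ref{lem:glue} applies with this $j$, with $q=n$ and with $t\le162n/d$. Put $\beta:=nt^2/\rho_0^2$.

In the polar coordinates $z=c+\tau(y-c)$, $y\in\partial K$, Lebesgue measure is the product of $(\vol K)\,n\tau^{n-1}d\tau$ and a probability measure on $\partial K$. It is therefore enough to bound, uniformly in $y\in\partial K$, the quantity
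\[
\Omega:=\int_0^\infty(\omega I_{2B_n})(c+\tau(y-c))\,n\tau^{n-1}d\tau .
\]
Let $\ell(x)=1-a\cdot(x-c)$ be nonnegative on $K$ and zero at $y$. Then $|a|\le1/\rho_0$ and $|\ell|\le\Lambda$ on $B_n$. On the ray we have $\ell(z+U)=1-\tau-\xi$, where $\xi:=a\cdot U$.

The variable $\xi$ is symmetric. The direction of $U$ is uniform and independent of $|U|$, so $\E\xi^{2l}\le(2l-1)!!\,(t^2/(n\rho_0^2))^l$ for $l\le n$. By the Cauchy--Schwarz inequality and the binomial formula, for every real $\lambda$,
\begin{equation}\label{eq:xi}
\E|1+\lambda\xi|^n\le\Big(\sum_{l=0}^n\frac{(2n\lambda)^{2l}}{(2l)!}\,\E\xi^{2l}\Big)^{1/2}\le e^{\lambda^2\beta}.
\end{equation}

Let $\nu$ be the image of $n\tau^{n-1}d\tau\otimes\PP$, $\tau>0$, under $w=1-\tau-\xi$, restricted to $[-\Lambda,\Lambda]$. It is nonzero and has a density bounded by $n\,\E|1-w-\xi|^{n-1}$. By (\ref{eq:xi}),
\[
\nu([0,\infty))\le\E|1-\xi|^n\le e^\beta .
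\]
Consider the polynomial
\[
P(w):=f_N(w/\Lambda)\,\big[(1+w)f_L(w/\Lambda)^2\big]^{\lfloor n/2\rfloor},
\]
which has $P(0)=1$ and $\deg P\le N+nL-1$. On $[-\Lambda,\Lambda]$ the modulus of the bracket is at most $b(w):=|1+w|\min\{1,w^{-2}\}$. We have $b\le2$ and $|1-w|\,b(w)\le1$, so on this interval
\[
P(w)^2\,|1-w-\xi|^{n-1}\le2f_N(w/\Lambda)^2(1+2|\xi|)^n .
\]
By symmetry and (\ref{eq:xi}), $\E(1+2|\xi|)^n\le2e^{4\beta}$. By (\ref{eq:needle}), $\int_{-\Lambda}^\Lambda f_N(w/\Lambda)^2dw\le4\Lambda/N$. Hence
\[
\int P^2d\nu\le\frac{48\,n}{\rho_0N}\,e^{4\beta}\le\eta\,e^{4\beta}.
\]

Let $\vartheta$ be given by Theorem~\ref{thm:cms}. It is nonnegative on $\R$, hence a sum of squares, of degree at most $2N+2nL$. Moreover $\vartheta-1=\sigma_0+w\sigma_1$ by the Markov--Luk\'acs theorem. Since $\ell\in Q_k(K)$, we have $\vartheta\circ\ell\in\mathcal M_j$. Using this polynomial at every point of the ray gives
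\[
\Omega\le\int\vartheta\,d\nu\le e^\beta+\eta e^{4\beta}\le e^{\eta+4\beta}.
\]
Finally $1+2t^2\le e^{2\beta}$, and $6\beta\le n\eta^2$ because $6\cdot162^2\le400^2$. This proves the first claim. Under the second condition on $d$, both $\eta$ and $n\eta^2$ are at most $\varepsilon/4$.
\end{proof}

We turn to optimality. The proof below uses only the inequality $p\ge I_K$, so it applies to all polynomial majorants, however they are certified. The covering argument in its second part follows Elekes \cite{el} and B\'ar\'any and F\"uredi \cite{bf}.

\begin{theorem}\label{thm:low}
There is an absolute constant $c_0>0$ with the following property. Let $X=B_n$, $n\ge1$, $0<\rho\le1/128$ and $d\ge n/\rho$.
\begin{enumerate}
\item[(a)] Some set $K$ with $k=4$ and growth radius $\rho$ satisfies
\[
\log\frac{v_d^\star}{\vol K}\ge c_0\,\frac{n^2}{\rho d}.
\]
\item[(b)] Some polytope $K$ containing a ball of radius $\rho$ satisfies
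\[
\log\frac{v_d^\star}{\vol K}\ge c_0\Big(\frac n{\rho d}+\frac{n^3}{(\rho d)^2}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Call a positive measure $\nu$ on $B_n$ \emph{exact} if its moments up to degree $d$ are those of Lebesgue measure on $B_n$. Every feasible $p$ then has $\int_{B_n}p=\int p\,d\nu\ge\nu(K)$, so $v_d^\star\ge\nu(K)$. We construct an exact $\nu$ and sets $K_c$, depending on a random point $c$, such that
\begin{equation}\label{eq:avg}
\E\,\nu(K_c)=V,\qquad\E\vol K_c\le e^{-\gamma}V
\end{equation}
for some $V>0$. One of these sets then satisfies $v_d^\star\ge e^\gamma\vol K_c$. Put $R:=64\rho\le1/2$.

In the first two constructions, $c$ is uniform in $\frac12B_n$ and $V:=\vol(RB_n)$. Apply Theorem~\ref{thm:rt} to the monomials of degree at most $d$ and to the function $x\mapsto\PP(|x-c|\le R)$. We obtain an exact $\nu$ with $\E\,\nu(B(c,R))=V$ and with at most $\binom{n+d}n+1\le(11d/n)^n$ atoms. For $h\in(0,1/2]$ let $R':=(1-h)R$, and let $Z_c$ be the set of atoms in $B(c,R)\setminus B(c,R')$. Each atom belongs to $Z_c$ with probability at most $nh(2R)^n$, so
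\begin{equation}\label{eq:count}
\E\,\#Z_c\le nh\,A^n,\qquad A:=22Rd/n\ge1 .
\end{equation}
We also use the following consequence of the convexity of the $n$-th power:
\begin{equation}\label{eq:h}
(1-h)^n+2^{-n}nh\le(1-h/2)^n\le e^{-nh/2}.
\end{equation}

\emph{Part (a).} Take $h:=1/(4A)$. Put $K_c:=B(c,R')\cup Z_c$ if $\#Z_c\le n(2h)^{1-n}$, and $K_c:=B(c,R)$ otherwise. In both cases $\nu(K_c)=\nu(B(c,R))$. By (\ref{eq:count}) and Markov's inequality, the second case has probability at most $(2Ah)^n=2^{-n}$. So (\ref{eq:h}) gives (\ref{eq:avg}) with $\gamma=nh/2$, an absolute multiple of $n^2/(\rho d)$.

It remains to describe $K=K_c$ so that $\rho$ is a growth radius. We first check that
\begin{equation}\label{eq:tube}
\vol(K+sB_n)\le(1+4s/R)^n\vol K\qquad\text{for all }s>0.
\end{equation}
This is clear in the second case. In the first case, if $s\ge hR$ then $K+sB_n\subset B(c,R'+2s)$. If $s\le hR$, then
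\[
\frac{\vol(K+sB_n)}{\vol B_n}\le(R'+s)^n+\#Z_c\,s^n\le(R'+s)^n+n(R/2)^{n-1}s\le(R'+2s)^n .
\]
As $R'\ge R/2$, this proves (\ref{eq:tube}).

The set $K$ is a finite disjoint union of balls $B(y,r_y)$ with $r_y\ge0$. Choose $\mu>0$ so that any two of them are more than $2\mu$ apart. Besides $1-|x|^2$, take as constraints
\[
\big(|x-y|^2-r_y^2\big)\big(|x-y|^2-(r_y+2\mu)^2\big)\qquad\text{and}\qquad|x-w|^2-\dist(w,K)^2,
\]
where $y$ runs over the centers and $w$ over a finite $(\mu/4)$-net of $2B_n$. They are all nonnegative on $K$.

Let $z\in2B_n\setminus K$ and $s:=\dist(z,K)/2$. If $\dist(z,K)\le\mu$, let $g$ be the quartic attached to the nearest ball. Otherwise let $g$ be the quadratic attached to the nearest net point. Then $g(z)<0$, so the constraints describe $K$. Moreover, each quadratic factor of $g$ has the form $|x-x_0|^2-r^2$ with $\big||z-x_0|-r\big|\ge s$. Along a line $z+\tau v$ with $|v|=1$, a real root $\tau$ of this factor corresponds to a point of the sphere, and a non-real root has $|\tau|^2=|z-x_0|^2-r^2$. In both cases $|\tau|\ge s$. Hence $|\partial_v^lg(z)|\le(4/s)^l|g(z)|$, and (\ref{eq:test}) gives $\delta(z)\ge\dist(z,K)/16$. By (\ref{eq:tube}), $R/64=\rho$ is a growth radius.

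\emph{Part (b), second term.} Take $h:=1/(8A^2)$ and a polytope $\Pi$ with $\rho B_n\subset\Pi\subset\frac R2B_n$. Let $K_c$ be the convex hull of $c+\Pi$ and the atoms in $B(c,R)$, so that $\nu(K_c)=\nu(B(c,R))$. If $x\in K_c\setminus B(c,R')$, some vertex $y$ satisfies $(y-c)\cdot(x-c)\ge|x-c|^2$. Then $y\in Z_c$ and
\[
|x-y|^2\le|y-c|^2-|x-c|^2\le2hR^2 .
\]
By (\ref{eq:count}),
\[
\E\vol K_c\le V\big[(1-h)^n+nhA^n(2h)^{n/2}\big]=V\big[(1-h)^n+2^{-n}nh\big].
\]
So (\ref{eq:avg}) holds with $\gamma=nh/2$, an absolute multiple of $n^3/(\rho d)^2$.

\emph{Part (b), first term.} Let $C$ be a pyramid with apex $Re_1$ whose base is a polytope in $\{x_1=0\}$ lying between the centered balls of radii $R/2$ and $R$ in that hyperplane. Then $C\subset RB_n$ and $C$ contains a ball of radius $R/4$. Now let $V:=\vol C$ and $c:=c_1e_1$, with $c_1$ uniform in $[-1/2,1/2]$.

Let $\lambda_\tau$ be the uniform probability measure on $B_n\cap\{x_1=\tau\}$. Checking on monomials shows that $\int p\,d\lambda_\tau$ is a polynomial in $\tau$ of degree at most $\deg p$. Apply Theorem~\ref{thm:rt} to the first marginal of Lebesgue measure on $B_n$ and to the functions $1,\tau,\dots,\tau^d$ and $\E\,\lambda_\tau(c+C)$. This gives an exact measure $\nu$, a positive combination of at most $d+2$ measures $\lambda_{\tau_l}$, with $\E\,\nu(c+C)=V$.

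Take $h:=1/(6Rd)$, so that $nh\le1/2$. If no $\tau_l$ lies in $[c_1,c_1+hR)$, put $K_c:=(c+C)\cap\{x_1\ge c_1+hR\}$, which is a homothetic copy of $C$ with ratio $1-h$. Otherwise put $K_c:=c+C$. The second case has probability at most $(d+2)hR\le1/2$. In both cases $\nu(K_c)=\nu(c+C)$ and $K_c$ contains a ball of radius $\rho$. Finally
\[
\E\vol K_c\le\tfrac12V\big(1+(1-h)^n\big)\le V(1-nh/4).
\]
So (\ref{eq:avg}) holds with $\gamma=nh/4$, an absolute multiple of $n/(\rho d)$. The better of the two polytopes proves (b).
\end{proof}

The growth radius depends on the description of $K$ and not only on its shape. Our last result shows that some dependence of this kind is unavoidable: with a bad quartic description, even a ball of radius $1/4$ can require a degree exponential in $n$. The construction adapts an example of Jacobi and Prestel \cite{jp}.

\begin{theorem}\label{thm:bad}
Let $n\ge2$, $d\ge4$, $X=B_n$ and $b(x):=\frac1{16}-|x-\frac12(e_1+e_2)|^2$. For $\mu\in(0,1/4]$, describe the ball $K=\{b\ge0\}$ by the four polynomials
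\[
x_1-\mu,\qquad x_2-\mu,\qquad x_1x_2\,b(x),\qquad1-|x|^2 .
\]
Then $\liminf_{\mu\to0}v_d^\star\ge\dfrac{4^n}{2d^2}\vol K$.
\end{theorem}

\begin{proof}
Along a sequence $\mu\to0$, choose feasible polynomials $p_\mu$ whose integrals tend to the lower limit. They are nonnegative on $B_n$ with bounded integrals, so we may assume that they converge to a polynomial $p$ that is nonnegative on $B_n$.

Fix $x'\in\R^{n-2}$ with $|x'|<1$ and substitute $x=(\mu y,x')$, $y\in\R^2$, in the certificate of $p_\mu-1$. Absorb the positive factors $\mu$, $\mu$, $\mu^2$ of the first three constraints into their multipliers. Then divide by one plus the sum of the norms of the five multipliers. Along a subsequence we obtain in the limit
\begin{align*}
\lambda\,(p(0,x')-1)={}&\big[\sigma_0+(1-|x'|^2)\sigma_4\big]+(y_1-1)\sigma_1\\
&+(y_2-1)\sigma_2+b(0,x')\,y_1y_2\,\sigma_3,
\end{align*}
where $\lambda\ge0$ and $\sigma_i\in\Sigma[y]$ are not all zero, and $b(0,x')\ne0$. The lexicographically leading monomial of a nonzero sum of squares has even exponents. So the leading monomials of the four terms lie in four different parity classes and cannot cancel. As the left side is constant, $\sigma_1=\sigma_2=\sigma_3=0$. It follows that $\lambda>0$ and $p(0,x')\ge1$.

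The mean of $p(\cdot,x')$ over the centered circle of squared radius $w(1-|x'|^2)$ is a polynomial $P(w)$ of degree at most $d/2$. It is nonnegative on $[0,1]$ and $P(0)\ge1$. Markov's inequality $|P'|\le\frac12d^2\max P$ on $[0,1]$ shows that $P\ge1/2$ on an interval of length $1/d^2$. Hence the mean of $p$ over the slice of $B_n$ at $x'$, which is $\int_0^1P$, is at least $1/(2d^2)$. Integrating in $x'$ and using $\vol B_n=4^n\vol K$ concludes the proof.
\end{proof}

\section{Concluding remarks}

For fixed $k\ge4$, $\rho\le1/128$ and $d\ge400kn/\rho$, Theorems~\ref{thm:main}--\ref{thm:low} determine the worst case of $\log(v_d^\star/\vol K)$ up to constant factors. It has order $n^2/(\rho d)$ over sets with growth radius $\rho$. It has order $n/(\rho d)+n^3/(\rho d)^2$ over sets that satisfy Assumption~\ref{as:conv} and contain a ball of radius $\rho$. In these worst cases, asking for a sum-of-squares certificate costs only a constant factor compared with arbitrary polynomial majorants.

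Although the degree is polynomial in $n$, the size of the semidefinite program is not. For a polytope and $\gamma\in[n^{-2},1]$, Theorem~\ref{thm:conv} gives the ratio $e^{2\gamma n}$ with a polynomial $p$ having at most $(C/(\rho_0\sqrt\gamma))^n$ coefficients, where $C$ is absolute. The same factor $\gamma^{-n/2}$ appears in the lower bound of \cite{bf} on the number of vertices needed to approximate the volume of a ball.

Some questions remain open. We do not claim that the dependence on $k$ is optimal. For concave constraints that are not sum-of-squares-concave, the degree needed for a fixed relative error and inradius is located only between the orders $n^{3/2}$ and $n^2$. Finally, the sets in Theorem~\ref{thm:low} depend on $d$ and may have very many constraints, so better bounds may hold when the number of constraints is polynomial in $n$.

\begin{thebibliography}{99}
\bibitem{bf} I. B\'ar\'any, Z. F\"uredi. Approximation of the sphere by polytopes having few vertices. Proc. Amer. Math. Soc. 102:651--659, 1988.
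\bibitem{dikl} I. Diakonikolas, G. Iakovidis, D. M. Kane, S. Liu. Testable learning of general halfspaces under Massart noise. arXiv:2602.22300, 2026.
\bibitem{el} G. Elekes. A geometric inequality and the complexity of computing volume. Discrete Comput. Geom. 1:289--292, 1986.
\bibitem{ff} K. Fang, H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. Math. Program. 190:331--360, 2021.
\bibitem{freud} G. Freud. Orthogonal polynomials. Pergamon Press, 1971.
\bibitem{hn} J. W. Helton, J. Nie. Semidefinite representation of convex sets. Math. Program. 122:21--64, 2010.
\bibitem{hl26} D. Henrion, J. B. Lasserre. Volume of quasi-homogeneous sublevel sets: two linear algebra deterministic algorithms with convergence rates. arXiv:2607.29269, 2026.
\bibitem{hls09} D. Henrion, J. B. Lasserre, C. Savorgnan. Approximate volume and integration for basic semialgebraic sets. SIAM Review 51:722--743, 2009.
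\bibitem{jp} T. Jacobi, A. Prestel. Distinguished representations of strictly positive polynomials. J. Reine Angew. Math. 532:223--235, 2001.
\bibitem{kh} M. Korda, D. Henrion. Convergence rates of moment-sum-of-squares hierarchies for volume approximation of semialgebraic sets. arXiv:1612.04146, 2016.
\bibitem{l10} J. B. Lasserre. Moments, positive polynomials and their applications. Imperial College Press, 2010.
\bibitem{ptf} Near-optimal independence for fooling Gaussian PTFs. Preprint, arXiv:2612.47788.
\bibitem{riv} T. J. Rivlin. Chebyshev polynomials. 2nd edition, Wiley, 1990.
\bibitem{stl} C. Schlosser, M. Tacchi, A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436, 2024.
\bibitem{schm} K. Schm\"udgen. The moment problem. Springer, 2017.
\bibitem{slot} L. Slot. Sum-of-squares hierarchies for polynomial optimization and the Christoffel--Darboux kernel. SIAM J. Optim. 32:2612--2635, 2022.
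\bibitem{smale} S. Smale. Newton's method estimates from data at one point. In: The merging of disciplines, Springer, 1986.
\bibitem{sz} G. Szeg\H{o}. Orthogonal polynomials. 4th edition, Amer. Math. Soc., 1975.
\bibitem{opt26} A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.
\bibitem{vw} S. Vempala, A. Wibisono. The geometry of efficient nonconvex sampling. Preprint, 2026.
\bibitem{wil} D. R. Wilhelmsen. A Markov inequality in several dimensions. J. Approx. Theory 11:216--220, 1974.
\end{thebibliography}

\end{document}
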